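\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{y}}
\newcommand{\up}{\overline{y}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{The Price of Locality in Safety Filters for\\ Networked Systems with Interval Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

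\begin{document}
\maketitle

\begin{abstract}
A local safety filter observes one subsystem of a network and may have no model of the rest. This paper determines how much control effort that costs. Each subsystem must keep one directly actuated coordinate in an interval, under disturbances of unknown size. The $L^1$ effort of a deterministic filter is compared with that of the best safe input chosen with full knowledge of the model and of the future. The network is nonlinear and time-varying, with Jacobians in a compact set. When this set is invariant under sign changes of the constrained coordinates, the smallest ratio that a local filter can guarantee is found exactly. It is the value of a convex problem over contraction seminorms, and it is attained by reflection at the boundary, which uses no model. For scalar subsystems on a fixed graph, with Euclidean contraction rate $c$ and Jacobian entries at most $L$, the ratio has order $L/c$. In the worst case, neither the exact model nor the global state improves this order. With both, and for linear dynamics, the ratio is bounded independently of $L/c$.
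\end{abstract}

\section{Introduction}

Safety filters based on Control Barrier Functions (CBFs) correct a nominal input so that a safe set remains invariant~\cite{ames}. The correction is the smallest one that meets the barrier condition at the current instant. Its total over time, such as the energy drawn from a battery, is not part of the design.

In a network, the correction at one subsystem depends on the states and models of the others. Dall'Anese~\cite{source} showed how to approximate it with local measurements, and asked what trade-offs link safety to the available model and state information. The bounds in~\cite{source} measure the distance to the centralized CBF filter, and they grow exponentially with the time for which that filter is active. Moreover, the centralized CBF filter is itself myopic. A fully informed controller can act earlier, or at a different node, and spend much less. This paper studies the trade-off against that stronger benchmark.

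\emph{Prior works}. CBF programs can be solved over a communication network~\cite{tan}. The communication-free design of~\cite{source} was extended to a coupled program for inverter control in~\cite{ajeyemi}, again with trajectory bounds. Funnel control gives safety without a model~\cite{ilchmann,lanza}. These works do not compare accumulated effort with the best possible one.

Competitive ratios~\cite{borodin} were used to price limited model information in~\cite{langbort,farokhi}, which identify optimal design methods for unconstrained linear-quadratic control. Decentralized online optimization with strongly convex costs is treated in~\cite{lin,bhuyan}. For a single decision maker with no drift, the present problem is a case of convex body chasing~\cite{argue,sellke}. The closest results on reflection concern the Skorokhod problem in an orthant~\cite{harrison}, whose solution is a minimal regulator under monotonicity conditions~\cite{rama}. Norms adapted to the reflection directions are used in~\cite{dupuis} to prove Lipschitz continuity of the solution map. The certificates below are related to those norms, and their construction follows the extremal norms of switched systems~\cite{molchanov}.

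\emph{Contributions}. All results concern deterministic filters, $L^1$ effort, interval constraints on directly actuated coordinates, unconstrained inputs, and disturbances with no known bound.

\noindent\emph{(c1)} The worst-case effort ratio of the reflecting filter is computed for every compact set of Jacobians, with time-varying dynamics allowed. If the set is sign-symmetric, no local filter has a smaller ratio, whatever its memory or complexity (Theorem~\ref{thm:main}). For such sets, nonexpansion in a suitable seminorm is necessary and sufficient for a finite ratio.

\noindent\emph{(c2)} For scalar subsystems that contract in the Euclidean norm, upper and lower bounds are given on every connected graph (Theorem~\ref{thm:info}). They match in order on fixed graphs and on large grids. The lower bound persists if the filter knows the model. For $c\le L/16$ it also persists, up to a constant, if the filter instead observes the whole state. With both resources and linear dynamics, the ratio is at most $N^{3/2}$ for $N$ subsystems.

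\noindent\emph{(c3)} For scalar subsystems, the paper determines when the reflecting filter has ratio one, evaluates the ratio by a linear program under small-gain bounds, and identifies the contraction norms that guarantee a finite ratio. It also gives a horizon-independent effort bound for the filter of~\cite{source}, assuming bounded filter signals and a competitor that keeps a margin.

\section{Preliminaries and system model}

\emph{Notation}. The logarithmic norm induced by a norm $\|\cdot\|$ is $\mu$, and $\mu_1,\mu_2$ correspond to $\|\cdot\|_1,\|\cdot\|_2$. Recall that $\mu(A)\le a$ if and only if $\|\ee^{tA}\|\le \ee^{at}$ for all $t\ge0$~\cite{bullo}. Vector inequalities are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. The transition matrix of $\dot x=A(t)x$ is $\Phi(t,t')$. Relations involving inputs or derivatives hold almost everywhere.

\subsection{Network model and safety objectives}

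Subsystem $i\in\cN:=\{1,\dots,N\}$ has a state $x_i\in\real^{n_i}$ and a scalar correction $u_i$, which drives one coordinate $y_i$ of $x_i$. Stack the states in $x\in\real^n$. Let $b_i$ be the coordinate vector with $y_i=b_i^\top x$, and set $B:=[b_1\cdots b_N]$ and $P_i:=I-b_ib_i^\top$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot x=F(t,x)+Bu+w,\qquad x(0)=0,
\end{equation}
where $F$ includes the nominal controllers and $w$ is measurable and locally bounded. The subsystems are \emph{scalar} if $n=N$. Given $\lo_i<0<\up_i$ and a margin $0\le\delta<\min_i\min\{-\lo_i,\up_i\}$, let
\[
\cS_\delta:=\{x:\ \lo_i+\delta\le y_i\le\up_i-\delta,\ i\in\cN\}.
\]
The safe set is $\cS:=\cS_0$, and the effort up to time $T$ is
\[
J_T(u):=\int_0^T\|u(t)\|_1\,dt .
\]

Prior knowledge is described by a nonempty compact set $\cA\subset\real^{n\times n}$. A field $F$ is \emph{of class $\cA$} if it is measurable in $t$, $F(t,0)=0$, and
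\[
F(t,x)-F(t,x')\in\{A(x-x'):A\in\cA\}
\]
for all $t,x,x'$. This covers $A(t)x$ for measurable $A(t)\in\cA$. If $\cA$ is convex, it covers all $C^1$ fields with Jacobians in $\cA$, after $F(t,0)$ is absorbed in $w$.

\begin{definition}[Sign symmetry]
The set $\cA$ is sign-symmetric if it is invariant under the maps $A\mapsto(I-2b_ib_i^\top)A(I-2b_ib_i^\top)$, $i\in\cN$. \hfill$\Box$
\end{definition}

Sets defined by a sparsity pattern, bounds on coupling magnitudes, and a contraction rate in a diagonally weighted $\ell_p$ norm are sign-symmetric.

\subsection{Problem statement}

As observed in~\cite{source}, a subsystem can measure its drift by subtracting its own input from its velocity. In integrated form, this signal is
\[
\xi(t):=x(t)-B\int_0^tu,\qquad \eta:=B^\top\xi .
\]
Given the past of $u_i$, the block $\xi_i$ and the state $x_i$ carry the same information.

A \emph{filter} is a causal map from locally Lipschitz paths $\xi$ with $\xi(0)=0$ to locally integrable inputs $u$. Causal means that $u$ on $[0,t]$ depends only on $\xi$ on $[0,t]$. The filter is \emph{local} if each $u_i$ depends only on $\xi_i$. Arbitrary internal states and exact differentiation are allowed.

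\begin{definition}[Competitive filter]
A filter is $(\rho,\delta)$-competitive for $F$ if, for every $w$, closed-loop trajectories exist, remain in $\cS$, and satisfy
\[
J_T(u)\le\rho\,J_T(u^*)
\]
for every $T$ and every input $u^*$ whose trajectory $x^*$, under the same $F$ and $w$, lies in $\cS_\delta$ on $[0,T]$. It is $(\rho,\delta)$-competitive for $\cA$ if this holds for all $F$ of class $\cA$. When $\delta=0$, it is called $\rho$-competitive. \hfill$\Box$
\end{definition}

The competitor $u^*$ may use $F$, the global state, and the future of $w$. Any safe centralized CBF filter or predictive controller is a competitor. Knowing the model corresponds to being designed for a single $F$.

\begin{problem}[Price of locality]
Find the smallest $\rho$ for which a local filter is $\rho$-competitive for $\cA$. Determine how it changes when the model, the global state, or both are available. \hfill$\Box$
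\end{problem}

\begin{remark}[Choice of effort]
For the cost $\int|u|^p$ with $p>1$, no finite ratio exists even for $\dot y=u+w$. A competitive filter must be idle while $w=0$. Let $w$ vanish on $[0,1]$ and then move $y$ by $\lo-s$ in time $\tau$, for a small $s>0$. The filter pays at least $s^p\tau^{1-p}$, whereas $u^*=s$ on $[0,1]$ pays $s^p$. \hfill$\Box$
\end{remark}

\section{Optimal Local Filter}

\subsection{Design of the Filter}

The \emph{reflecting filter} keeps $y_i=\eta_i+\int_0^tu_i$ in $[\lo_i,\up_i]$ and satisfies
\begin{equation}\label{eq:inward}
u_i>0\Rightarrow y_i\le\lo_i+\delta,\quad u_i<0\Rightarrow y_i\ge\up_i-\delta
\end{equation}
with $\delta=0$. These conditions define the two-sided Skorokhod map, or stop operator. It is causal, preserves Lipschitz paths, and is Lipschitz in the supremum norm~\cite{brokate}. Picard iteration then gives a unique closed-loop trajectory.

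A continuous alternative, in the style of funnel control~\cite{ilchmann}, is the \emph{barrier filter}
\[
u_i=\phi(y_i-\lo_i)-\phi(\up_i-y_i),
\]
with $\phi(h):=\max\{0,h^{-1}-\delta^{-1}\}$ and $\delta>0$. It satisfies~\eqref{eq:inward}. Since the drift is bounded on finite horizons, its trajectories never reach the boundary. Neither filter uses $\cA$.

\subsection{Analysis of the Filter}

Let $\cX$ be the smallest subspace that contains all $b_i$ and is invariant under all $A\in\cA$. It is also invariant under each $P_j$, and $\cX=\real^n$ for scalar subsystems.

\begin{definition}[Certificate]
A certificate for $\cA$ is a seminorm $V$ on $\cX$ such that
\begin{subequations}\label{eq:cert}
\begin{align}
V(\ee^{tA}x)&\le V(x), && A\in\cA,\ t\ge0,\label{eq:certa}\\
V(P_jx)+|b_j^\top x|&\le V(x), && j\in\cN,\label{eq:certb}
\end{align}
\end{subequations}
for all $x\in\cX$. Define
\begin{equation}\label{eq:R}
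R(\cA):=\inf_{V}\ \max_{i\in\cN}V(b_i),
\end{equation}
with $R(\cA)=\infty$ if there is no certificate. \hfill$\Box$
\end{definition}

Certificates form a convex set, so~\eqref{eq:R} is a convex problem, of infinite dimension in general.

\begin{theorem}[Price of locality]\label{thm:main}
Let $\cA$ be compact.
\begin{itemize}
\item[(i)] If $R(\cA)<\infty$, the infimum in~\eqref{eq:R} is attained. The reflecting filter is $R(\cA)$-competitive for $\cA$, and the barrier filter is $(R(\cA),\delta)$-competitive for $\cA$.
\item[(ii)] If $\rho<R(\cA)$, the reflecting filter is not $\rho$-competitive for $\cA$.
\item[(iii)] If $\cA$ is sign-symmetric and $\rho<R(\cA)$, there is $\delta_0>0$ such that no local filter is $(\rho,\delta)$-competitive for $\cA$ with $\delta\in[0,\delta_0]$. \hfill$\Box$
\end{itemize}
\end{theorem}

Section~\ref{sec:proofs} contains all proofs. By Theorem~\ref{thm:main}, one filter is optimal among local filters for all sign-symmetric classes at once. Memory, learning, and early intervention cannot improve its guarantee.

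The theorem is also a converse contraction result. For scalar subsystems,~\eqref{eq:certb} gives $V\ge\|\cdot\|_1$, so $V$ is a norm. Hence a sign-symmetric class that admits any competitive local filter is nonexpansive in a common norm. Part (iii) below shows that contraction in an arbitrary norm, as assumed in~\cite{source}, is not enough.

\begin{corollary}[Explicit cases]\label{cor:explicit}
Let the subsystems be scalar.
\begin{itemize}
\item[(i)] $R(\cA)=1$ if and only if $\mu_1(A)\le0$ for all $A\in\cA$.
\item[(ii)] Let $\Gamma\in\cA$ be Metzler and Hurwitz. Suppose that $A_{ii}\le\Gamma_{ii}$ and $|A_{ij}|\le\Gamma_{ij}$, $i\ne j$, for all $A\in\cA$. Then
\[
R(\cA)=\min\{\|v\|_\infty:\ v\ge\mathbf 1,\ \Gamma^\top v\le0\}.
\]
No local filter has a smaller ratio, even for the single field $\Gamma x$.
\item[(iii)] Fix a norm. If $\|P_j\|\le1$ for all $j$, then $R(\cA)<\infty$ whenever $\max_{A\in\cA}\mu(A)<0$. Otherwise, there is $A$ with $\mu(A)<0$ such that no local filter has a finite ratio for the single field $Ax$. \hfill$\Box$
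\end{itemize}
\end{corollary}

The next result addresses the value of information. Consider scalar subsystems on a connected graph with $N\ge2$ nodes and maximum degree $\Delta$. Let $\cB(i,r)$ be the ball of integer radius $r$ around node $i$. For $0<c\le L$, let $\cA_{c,L}$ consist of the matrices with $\mu_2(A)\le-c$, all entries in $[-L,L]$, and $A_{jk}=0$ for distinct nonadjacent $j,k$. This set is sign-symmetric. With $\gamma:=\log(1+c/(2\Delta L))$, define
\begin{align*}
\overline R&:=1+\frac{2\Delta L}{c}\max_i\Big(\sum_k \ee^{-2\gamma\dist(i,k)}\Big)^{1/2},\\
\underline R&:=\frac Lc\,\max_{i,\ r\ge1}\ \sqrt{\frac{|\cB(i,r)|}{2\Delta}}\;\ee^{-\pi cr/(2L)} .
\end{align*}

\begin{theorem}[Model and state information]\label{thm:info}
In this setting:
\begin{itemize}
\item[(i)] (\emph{Neither}) $R(\cA_{c,L})\le\overline R$.
\item[(ii)] (\emph{Model only}) There is a field $A(t)x$ of class $\cA_{c,L}$ for which every $\rho$-competitive local filter has $\rho\ge\underline R$.
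\item[(iii)] (\emph{State only}) Let $c\le L/16$. If a filter, local or not, is $\rho$-competitive for all fields $A(t)x$ of class $\cA_{c,L}$, then $\rho\ge10^{-5}\underline R$.
\item[(iv)] (\emph{Both}) Each field $A(t)x$ of class $\cA_{c,L}$ admits an $N^{3/2}$-competitive filter. \hfill$\Box$
\end{itemize}
\end{theorem}

Three consequences follow.

\noindent\emph{i)} On a fixed graph, as $L/c\to\infty$, the best worst-case ratios over linear time-varying fields are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Class known & Model known\\
\hline
Local state & $\Theta(L/c)$ & $\Theta(L/c)$\\
Global state & $\Theta(L/c)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{center}
The two kinds of information improve the order only when they are combined.

\noindent\emph{ii)} On a $d$-dimensional grid of side at least $L/c$, both $\overline R$ and $\underline R$ have order $(L/c)^{1+d/2}$, with constants that depend only on $d$. Indeed, the sum in $\overline R$ is at most $\coth^d\gamma$, and one can take $r=\lceil L/c\rceil$ in $\underline R$.

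\noindent\emph{iii)} On a family of graphs of bounded degree, the price of locality is bounded independently of $N$ for every $c\in(0,L]$ if and only if $\sup|\cB(i,r)|=\ee^{o(r)}$. Here the supremum is over all graphs and nodes.

Lastly, for interval constraints and a linear CBF gain $\alpha>0$, the two-time-scale filter of~\cite{source} applies $u=z$, where
\begin{align*}
\epsilon\dot z_i&=-z_i+\tilde s_i,\qquad z(0)=0,\\
\tilde s_i&=\max\{0,-\hat g_i-\alpha(y_i-\lo_i)\}\\
&\quad-\max\{0,\hat g_i-\alpha(\up_i-y_i)\}.
\end{align*}
Here $\hat g_i=\widehat{\dot y}_i-z_i$, and $\widehat{\dot y}_i$ is any derivative estimate.

\begin{proposition}[Two-time-scale filter]\label{prop:tts}
Let $F$ be of class $\cA$, let $V$ attain $R(\cA)<\infty$, and set $\Lambda:=\max_{A\in\cA,\,i}V(Ab_i)$. Suppose that $\epsilon\Lambda<1$ and that $|\hat g_i|,|z_i|\le G$ on $[0,T]$ for all $i$. If $u^*$ keeps $x^*$ in $\cS_\delta$ on $[0,T]$ with $\delta=G(\alpha^{-1}+\epsilon)$, then
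\[
J_T(z)\le\frac{R(\cA)}{1-\epsilon\Lambda}\,J_T(u^*).\tag*{$\Box$}
\]
\end{proposition}

The factor does not depend on the horizon or the activation time, and estimation errors enter only through $G$. The proposition bounds effort and does not assert exact safety of this filter.

\section{Proofs}\label{sec:proofs}

\subsection{The smallest certificate}

A \emph{schedule} is a finite sequence of operations on a vector. Each is either a \emph{flow} $x\mapsto\ee^{tA}x$, with $t\ge0$ and $A\in\cA$, or a \emph{reset} $x\mapsto P_jx$, which earns $|b_j^\top x|$. Let $V^\star(x)\in[0,\infty]$ be the supremum of the total earnings of schedules started at $x$.

The earnings of a fixed schedule are a seminorm of $x$, so $V^\star$ is subadditive and absolutely homogeneous. Prepending one operation shows that $V^\star$ satisfies~\eqref{eq:cert}. Summing~\eqref{eq:cert} along a schedule shows that $V^\star\le V$ on $\cX$ for every certificate $V$.

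Suppose that all $V^\star(b_i)$ are finite. The subspace $\{V^\star<\infty\}$ contains all $b_i$ and is invariant under $\ee^{tA}$, $t\ge0$, hence under $A$. It therefore contains $\cX$, and $V^\star$ is a certificate. In all cases,
\begin{equation}\label{eq:star}
R(\cA)=\max_iV^\star(b_i),
\end{equation}
and a finite infimum in~\eqref{eq:R} is attained.

\subsection{Proof of Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:tts}}

For a vector $e\in\real^n$, write $e_j:=b_j^\top e$.

\begin{lemma}\label{lem:diss}
Let $V$ be a certificate. Let $e$ be absolutely continuous, with $e(0)=0$ and $\dot e=A(t)e+\chi-Bu$. Suppose that $A(t)\in\cA$, $\chi(t)\in\cX$, and $u_je_j\ge0$ for all $j$. Then $e\in\cX$ and
\[
\tfrac{d}{dt}V(e)\le V(\chi)-\|u\|_1 .
\]
\end{lemma}

\emph{Proof}. Gr\"onwall's inequality, applied to the component of $e$ orthogonal to $\cX$, gives $e\in\cX$. Fix a time $t$ at which $e$ and $V(e)$ are differentiable. For any subgradient $p$ of $V$ at $e(t)$, the function $V(e(\cdot))-p^\top e(\cdot)$ is minimal at $t$, so $\frac{d}{dt}V(e)=p^\top\dot e$. Also $p^\top\chi\le V(\chi)$, and $p^\top Ae\le0$ by~\eqref{eq:certa}. It remains to find one such $p$ with $p^\top Bu\ge\|u\|_1$.

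For $\lambda>0$, let $e'=e+\lambda Bu$ and let $p'$ be a subgradient at $e'$. By~\eqref{eq:certb},
\[
(b_j^\top p')\,e'_j\ge V(e')-V(P_je')\ge|e'_j| .
\]
If $u_j\ne0$, then $e_j'$ is nonzero and has the sign of $u_j$. Hence $p'^\top Bu\ge\|u\|_1$. Subgradients of $V$ are bounded, and any limit point of $p'$ as $\lambda\to0$ is the required $p$. \hfill$\blacksquare$

For Theorem~\ref{thm:main}(i), take $e=x^*-x$ and $\chi=Bu^*$. The sign condition follows from~\eqref{eq:inward} and $x^*\in\cS_\delta$. An optimal certificate has $V(Bu^*)\le R(\cA)\|u^*\|_1$, and integration gives the claim.

For Proposition~\ref{prop:tts}, take $e=x^*-x-\epsilon Bz$. Then
\[
\dot e=A(t)e+\big(Bu^*+\epsilon A(t)Bz\big)-B\tilde s .
\]
If $\tilde s_i>0$, then $y_i<\lo_i+G/\alpha$, so $y_i+\epsilon z_i\le\lo_i+\delta$ and $e_i\ge0$. The case $\tilde s_i<0$ is symmetric. Lemma~\ref{lem:diss} gives $J_T(\tilde s)\le R(\cA)J_T(u^*)+\epsilon\Lambda J_T(z)$. Since $z$ is the convolution of $\tilde s$ with a causal kernel of unit mass, $J_T(z)\le J_T(\tilde s)$. \hfill$\blacksquare$

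\subsection{Construction of disturbances}

The lower bounds use three facts. Let a filter be $(\rho,\delta)$-competitive for $A(t)x$, with $A(\cdot)$ bounded.

\emph{(F1) Every observation can occur}. Choose a Lipschitz path $\eta$ with $\eta(0)=0$, and let $u$ be the response to $\xi=B\eta$. Then $x=\xi+B\int_0^tu$ is a closed-loop trajectory for $w=\dot\xi-A(t)x$, so $x\in\cS$. For a competitor $u^*$, the difference $e=x^*-x$ and the output $y^*=B^\top x^*$ satisfy
\begin{equation}\label{eq:e}
\begin{gathered}
\dot e=A(t)e+B(u^*-u),\\
y^*=\eta+\psi,\qquad \psi(t):=\textstyle\int_0^t(u^*+B^\top Ae).
\end{gathered}
\end{equation}

\emph{(F2) Small competitors give small differences}. Let $J_T(u^*)=s>0$. As long as $J_t(u)\le(\rho+1)s$,~\eqref{eq:e} gives
\begin{equation}\label{eq:small}
\|e\|_2,\ \ |\psi_j|,\ \ |b_j^\top Ae|\ \le Cs ,
\end{equation}
where $C$ depends only on $\rho$, $T$, and the bound on $A$. In each construction below, $s$ is so small that these bounds imply $x^*\in\cS_\delta$ on $[0,t]$. Competitiveness then gives $J_t(u)\le\rho s$. By continuity, this inequality and~\eqref{eq:small} hold on all of $[0,T]$.

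\emph{(F3) The response to $\xi\equiv0$ is $u\equiv0$}. Otherwise, let $t_1$ be the last time with $J_{t_1}(u)=0$. The input $u^*=0$ keeps $x^*$ near the origin until slightly after $t_1$, contradicting competitiveness. By causality, a filter is thus idle as long as $\xi$ has been zero. If it is local, $\xi_j\equiv0$ implies $u_j\equiv0$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)--(iii)}

The idea is to make the filter pay the earnings of a schedule, while random signs prevent it from gaining anything by acting at other times.

Consider (iii), and suppose that a local filter is $(\rho,\delta)$-competitive. By~\eqref{eq:star}, some schedule with $K$ resets earns $Y>\rho$ from some $b_i$. Lay it out in time after an initial interval of length $\tau\le1$. Each flow lasts for its own duration. Each reset $P_j$ occupies an interval of length $\tau$, called a \emph{window of $j$}. Let $A^\circ(t)$ be the matrix of the current flow, and a fixed element of $\cA$ at other times. Below, $C$ and the constants in $O(\cdot)$ are independent of $\tau$, $s$, $\delta$, and the filter.

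\emph{Signs}. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$ at time zero, and redraw $\sigma_j$ independently at the end of each window of $j$. Let $\Sigma(t)$ be diagonal, with entry $\sigma_j(t)$ at $y_j$ and ones elsewhere. Use the field
\[
A(t)=\Sigma(t)A^\circ(t)\Sigma(t)\in\cA .
\]
The competitor applies $u_i^*=\sigma_i(0)s/\tau$ on $[0,\tau]$ and nothing else.

\emph{Observations}. Set $\eta_j=0$ outside the windows of $j$. In a window of $j$ starting at $t'$, let $\eta_j$ move linearly to a value $H$ at the midpoint and linearly back to zero, where
\[
H=\begin{cases}\lo_j+\delta+C\tau s-\psi_j(t'),& e_j(t')\ge0,\\
\up_j-\delta-C\tau s-\psi_j(t'),& e_j(t')<0.\end{cases}
\]
Consider the first case, the second being symmetric. For small $s$ and $\delta$ one has $H<0$, and $\psi_j$ changes by at most $C\tau s$ in the window. Thus $x^*$ remains in $\cS_\delta$, and (F2) applies for every outcome of the signs. At the midpoint, $y_j^*\le\lo_j+\delta+2C\tau s$ and $y_j\ge\lo_j$, so $e_j\le\delta+2C\tau s$. By~\eqref{eq:e},
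\begin{equation}\label{eq:pay}
\int_{t'}^{t'+\tau}|u_j|\ \ge\ |e_j(t')|-\delta-3C\tau s .
\end{equation}

\emph{Averaging}. Let $t$ lie outside the windows of $j$. The path $\xi_j$ on $[0,t]$ is either zero or was determined at the start of the last window of $j$, before $\sigma_j(t)$ was drawn. Since the filter is local,
\begin{equation}\label{eq:blind}
\E[\sigma_j(t)u_j(t)]=0 .
\end{equation}
All expectations here are finite sums. Between redraws, $\bar e:=\E[\Sigma e]$ satisfies
\[
\dot{\bar e}=A^\circ\bar e+\textstyle\sum_jb_j\,\E[\sigma_j(u_j^*-u_j)] .
\]
By~\eqref{eq:blind}, $\bar e(\tau)=sb_i+O(\tau s)$, and $\bar e$ follows each flow exactly. In a window of $j$, only $u_j$ contributes to the sum, so $P_j\bar e$ changes by $O(\tau s)$. The redraw then replaces $\bar e$ by $P_j\bar e$. Hence $\bar e$ executes the schedule from $sb_i$, up to an error $O(\tau s)$.

At the start of each window, $\E|e_j(t')|\ge|\bar e_j(t')|$. Summing~\eqref{eq:pay} over the windows gives
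\begin{equation}\label{eq:final}
\rho s\ge\E J_T(u)\ge Ys-K\delta-O(\tau s).
\end{equation}
For fixed $s$, this fails once $\tau$ and $\delta$ are small, which proves (iii).

For (ii), use the same construction with $\delta=0$ and all signs equal to one, so that symmetry is not needed. The reflecting filter has $u_j=0$ except in the first half of a window of $j$. Suppose again that $e_j(t')\ge0$. Either the filter is idle in this window, or $y_j=\lo_j$ at the midpoint. In both cases $-C\tau s\le e_j\le2C\tau s$ at the midpoint. Each window therefore maps $e$ to $P_je+O(\tau s)$, and~\eqref{eq:final} follows as before. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:explicit}}

The following lemma applies to filters that know the model.

\begin{lemma}\label{lem:known}
Let $A(t)$ be bounded and equal to a Hurwitz matrix $A$ for $t\ge t_0>0$. Suppose that $A^\top p=\sum_{j\in\cJ}q_jb_j$ for a nonempty $\cJ\subseteq\cN$. If a local filter is $\rho$-competitive for $A(t)x$, then
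\[
|p^\top\Phi(t_0,0)b_i|\le\rho\max_{j\in\cJ}|p^\top b_j|,\qquad i\in\cN .
\]
For constant $A(t)$, the same holds with $\Phi(t_0,0)$ replaced by $I$.
\end{lemma}

\emph{Proof}. Let $\tau\le\min\{1,t_0/2\}$ and $u_i^*=\pm s/\tau$ on $[0,\tau]$. Set $\eta=0$ on $[0,t_0]$, and $\eta_j\equiv0$ for $j\notin\cJ$. By (F3), only nodes in $\cJ$ act, and only after $t_0$. With a suitable sign, $p^\top e(t_0)=s|p^\top\Phi(t_0,0)b_i|+O(\tau s)$.

For $t\in[t_0,T]$ and $j\in\cJ$ with $q_j\le0$, set
\[
\eta_j(t)=\min\Big\{1,\frac{t-t_0}{\tau}\Big\}\big(\lo_j+C\tau s-\psi_j(t-\tau)\big).
\]
If $q_j>0$, replace $\lo_j+C\tau s$ by $\up_j-C\tau s$. By causality, this defines $\eta$ on successive intervals of length $\tau$. For small $s$ the competitor is safe, so (F2) applies. After $t_0+\tau$, each $y_j^*$ with $j\in\cJ$ is within $2C\tau s$ of the chosen limit. Since $x\in\cS$, this gives $q_je_j\ge-O(\tau s)$.

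Integrating $\frac{d}{dt}p^\top e=\sum_{\cJ}q_je_j-p^\top Bu$ yields, on $[t_0,T]$,
\[
\frac{p^\top e(t)}{s}\ge|p^\top\Phi(t_0,0)b_i|-\rho\max_{j\in\cJ}|p^\top b_j|-O(\tau).
\]
Since $A$ is Hurwitz and $J_T(u)\le\rho s$, one has $\int_{t_0}^T\|e\|_2\le C_0s$ with $C_0$ independent of $T$ and $\tau$. Average over $[t_0,T]$, let $\tau\to0$, and then let $T\to\infty$. For constant $A$, finally let $t_0\to0$. \hfill$\blacksquare$

\emph{Part (i)}. Every certificate has $V\ge\|\cdot\|_1$, so $R(\cA)\ge1$. If $\mu_1\le0$ on $\cA$, then $\|\cdot\|_1$ is a certificate. Conversely, a certificate with all $V(b_i)\le1$ has $V\le\|\cdot\|_1$. It thus equals $\|\cdot\|_1$, and~\eqref{eq:certa} gives $\mu_1\le0$.

\emph{Part (ii)}. The program is feasible because $\Gamma$ is Metzler and Hurwitz. For feasible $v$, let $V(x)=\sum_iv_i|x_i|$. Its derivative along $\dot x=Ax$ is at most $\sum_i(\Gamma^\top v)_i|x_i|\le0$, so $V$ is a certificate and $R(\cA)\le\|v\|_\infty$.

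Now let $v$ minimize $\mathbf 1^\top v$ over the feasible set. The set $\cJ=\{j:v_j=1\}$ is nonempty, since otherwise $v$ could be scaled down. For $j\notin\cJ$ one has $(\Gamma^\top v)_j=0$. Otherwise $v_j$ could be decreased, as this does not increase any other entry of $\Gamma^\top v$. Lemma~\ref{lem:known} with $p=v$ gives $\rho\ge\|v\|_\infty$ for every local filter, including the reflecting one.

\emph{Part (iii)}. If all $\|P_j\|\le1$, then $V(x)=\|x\|_1+\kappa\|x\|$ satisfies~\eqref{eq:certb}. It satisfies~\eqref{eq:certa} for large $\kappa$, by compactness of $\cA$ and equivalence of norms.

If $\nu:=\|P_j\|>1$, choose $a$ of norm one and $f$ of dual norm one with $f^\top P_ja=\nu$. The matrix $A=-I+af^\top/\nu$ has $\mu(A)\le-1+1/\nu<0$. The vector $p=P_jf\ne0$ satisfies $A^\top p=f_jb_j$ and $p^\top b_j=0$. A finite ratio would force $p=0$ by Lemma~\ref{lem:known}. \hfill$\blacksquare$

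\subsection{Proof of Theorem~\ref{thm:info}(i)--(ii)}

Part (i) uses exponential weights, as in the Combes--Thomas argument~\cite{combes}. Fix $i$, and let $W$ be diagonal with entries $\ee^{\gamma\dist(i,k)}$. For $A\in\cA_{c,L}$, each row and column of $WAW^{-1}-A$ has at most $\Delta$ nonzero entries, each of magnitude at most $L(\ee^\gamma-1)=c/(2\Delta)$. Hence $\mu_2(WAW^{-1})\le-c/2$. Also $\mu_1(A)\le\Delta L$, and $\|x\|_1\le Z\|Wx\|_2$ with $Z^2=\sum_k\ee^{-2\gamma\dist(i,k)}$. Therefore
\[
V(x)=\|x\|_1+(2\Delta LZ/c)\,\|Wx\|_2
\]
is a certificate, and $V^\star(b_i)\le V(b_i)\le\overline R$. Now apply~\eqref{eq:star}.

For the lower bounds, rescale time so that $L=1$, which leaves $J$ unchanged. Take $i,r$ attaining $\underline R$, and a breadth-first spanning tree of $\cB(i,r)$ rooted at $i$. Put $t_0=\pi r/2$.

\emph{Spreading}. For every Euclidean unit vector $v$ supported on $\cB(i,r)$, there is a piecewise constant $A(t)\in\cA_{c,1}$ with
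\begin{equation}\label{eq:spread}
\Phi(t_0,0)b_i=\pm\ee^{-ct_0}v .
\end{equation}
Take $A(t)+cI$ skew-symmetric, and treat one level of the tree in each interval of length $\pi/2$. Ignoring the factor $\pm\ee^{-ct}$, node $k$ receives the norm of $v$ on its subtree, with the sign of $v_k$. It keeps $v_k$ and passes the rest to its children. This is a rotation by at most $\pi/2$ in the plane spanned by $b_k$ and a unit vector supported on the children. Its generator has entries at most one, and rotations at the same level involve disjoint nodes.

\emph{Pairs}. The edges of the tree can be properly colored with $\Delta$ colors. So it contains $m\ge|\cB(i,r)|/(2\Delta)$ disjoint edges, written as ordered pairs $(j,k)$. After spreading, use
\begin{equation}\label{eq:pairs}
A(t)=-cI+\sum_{(j,k)}\omega_{jk}(t)\,(b_jb_k^\top-b_kb_j^\top),
\end{equation}
with $|\omega_{jk}|\le1$.

For (ii), take $v_k=m^{-1/2}$ on the second node of each pair, and $\omega_{jk}\equiv1$. Let $p_j=1$ and $p_k=1/c$ on each pair, with $p=0$ elsewhere. Then $A^\top p$ is supported on the nodes $j$. Lemma~\ref{lem:known} gives $\rho\ge\ee^{-ct_0}\sqrt m/c\ge\underline R$. \hfill$\blacksquare$

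\subsection{Proof of Theorem~\ref{thm:info}(iii)}

A filter with the global state could try to cancel $e_k$ by acting at node $k$. However, its input depends only on $\xi$, so by (F1) the field can be selected after the input is known. The proof maintains two well-separated scenarios for each pair.

Apply $u_i^*=\pm s$ for unit time with $A=-cI$, and then use~\eqref{eq:spread}. Keep $\eta=0$, so that the filter is idle. This produces $e_j=0$ and $e_k=\pm a_0$ on each pair, with any desired signs, where
\[
0.9\,s\,\ee^{-ct_0}/\sqrt m\le a_0\le s .
\]
A \emph{scenario} for a pair consists of this sign and a function $\omega=\omega_{jk}$ in~\eqref{eq:pairs}. Given $u$, the pairs evolve independently. Only the signals $\eta_j$ of their first nodes will be nonzero.

Divide time into rounds of length $8$, with local time $t\in[0,8]$, and let $\vartheta=10^{-4}$. On a pair, set
\[
\zeta=\ee^{ct}(e_k+\mathrm i\,e_j),\qquad\tilde u=\ee^{ct}(u_k+\mathrm i\,u_j).
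\]
Then $\dot\zeta=\mathrm i\omega\zeta-\tilde u$ and $\ee^{ct}<2$. The \emph{spending} on the pair is the integral of $|u_j|+|u_k|$.

Suppose that a round starts with two scenarios satisfying $|\zeta^+-\zeta^-|\ge2a$, where $a\le a_0$. The two stages below force spending of at least $\vartheta a$, and end with two scenarios satisfying the same inequality at $t=8$. The next round then starts with $\ee^{-8c}a$ in place of $a$.

\emph{Stage 1: alignment}. Keep $\eta=0$ on $[0,4]$. If the spending there is at least $\vartheta a$, set $\eta_j=0$ and $\omega^\pm=0$ for the whole round. Then $\zeta^+-\zeta^-$ is constant, as required.

Otherwise $\int_0^4|\tilde u|\le2\vartheta a$. If the midpoint of $\zeta^+(0)$ and $\zeta^-(0)$ has modulus at most $a/40$, use a common constant $\omega$ that makes $\zeta^+-\zeta^-$ real and positive at $t=4$. If not, the parallelogram law shows that one scenario has
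\[
|\zeta(0)|\ge a\sqrt{1+40^{-2}}\ge(1+2\vartheta)a .
\]
Discard the other scenario. Continue this one in two ways, with constant rates that would rotate $\zeta(0)$ to $\pm|\zeta(0)|$ in the absence of input. The actual endpoints are within $2\vartheta a$ of these values. In both cases, at $t=4$,
\begin{equation}\label{eq:aligned}
\begin{gathered}
\re(\zeta^+-\zeta^-)\ge2a,\\
\pm\re\zeta^\pm\ge0.97a,\qquad|\im\zeta^\pm|\le0.03a .
\end{gathered}
\end{equation}

\emph{Stage 2: forcing}. Let $U(t)=\int_4^tu_j$ and $D(t)=(t-6)a/5$. Set
\[
\eta_j(t)=\min\{1,t-4\}\,\big(\lo_j-y_j(4)-D(t)\big)
\]
until the first time $t_s$ at which the spending since $t=4$ reaches $\vartheta a$. Then return $\eta_j$ linearly to zero in unit time, and set $\omega^\pm=0$ after $t_s$. By causality, the times $t_s$ of the different pairs are determined one after another. For $5\le t\le t_s$, safety of the filter means $U\ge D$. Hence $t_s<7$.

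On $[4,t_s]$, each scenario must keep $g:=e_j+U\ge D$, where $\dot g=\omega e_k-ce_j$. Use $\omega=0$ while $g>D$. During that time $|g|\le0.04a$ by~\eqref{eq:aligned}, so $g=D$ can occur only after $t=5$. From then on, use
\[
\omega=(a/5+ce_j)/e_k ,
\]
which keeps $g=D$. Thus $e_j=D-U\in[-a/4,0]$, and the numerator lies in $(0,a/5]$. While $\pm e_k^\pm>0$, one has $\pm\omega^\pm\ge0$. Since $\frac{d}{dt}\re\zeta=-\omega\im\zeta-\re\tilde u$, the functions
\[
\pm\Big(\re\zeta^\pm(t)+\int_4^t\re\tilde u\Big)
\]
are nondecreasing. It follows that $\pm e_k^\pm\ge0.48a$, so the feedback is well defined up to $t_s$ and $|\omega^\pm|\le1$. Adding the two functions shows that $\re(\zeta^+-\zeta^-)\ge2a$ at $t_s$, and hence at $t=8$.

\emph{Conclusion}. After $K$ rounds, choose one remaining scenario for each pair. This fixes $A(\cdot)$ and $u^*$. To apply (F2), it remains to check that the competitor is safe for small $s$. Since $\eta\le0$, only the lower limit of a node with $\eta_j\ne0$ needs attention. On $[4,t_s]$, one has $y_j^*\ge\lo_j+g-D\ge\lo_j$. For $\lambda\in[0,1]$,~\eqref{eq:e} and~\eqref{eq:small} give
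\[
y_j^*(t_s+\lambda)\ge(1-\lambda)\,y_j^*(t_s)-2\lambda Cs\ge\lo_j .
\]
Therefore $\rho s\ge m\vartheta a_0\sum_{q=0}^{K-1}\ee^{-8cq}$. Dividing by $s$ and letting $K\to\infty$ gives
\[
\rho\ge\frac{0.9\,\vartheta\sqrt m\,\ee^{-ct_0}}{8c}\ge10^{-5}\underline R .\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem~\ref{thm:info}(iv)}

The filter follows the functional Steiner point of Sellke~\cite{sellke}. The added step is~\eqref{eq:steiner}, which handles the drift. Let $\theta$ be uniform on the Euclidean unit sphere of $\real^N$, and let $\beta$ be uniform in the unit ball. For convex $f:\real^N\to\real$, define
\[
M(f):=N\,\E f(\theta),\qquad\st(f):=N\,\E[f(\theta)\theta].
\]
By the divergence theorem, $\st(f)=\E\nabla f(\beta)$. For $\Phi=\Phi(t,t')$ with $t\ge t'$, the claim is that
\begin{equation}\label{eq:steiner}
\|\st(f\circ\Phi^\top)-\Phi\st(f)\|_2\le M(f)-M(f\circ\Phi^\top).
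\end{equation}
By mollification, assume that $f$ is smooth. The convex function $g_t=f\circ\Phi(t,t')^\top$ satisfies $\partial_tg_t(p)=p^\top A\nabla g_t(p)$. Since $A+A^\top\preceq0$, the function $\kappa:=-\operatorname{tr}(A\nabla^2g_t)$ is nonnegative. The divergence theorem gives
\begin{align*}
\tfrac{d}{dt}M(g_t)&=-\E\kappa(\beta),\\
\tfrac{d}{dt}\st(g_t)&=A\st(g_t)-\E[\kappa(\beta)\beta].
\end{align*}
Variation of constants, with $\|\beta\|_2\le1$ and $\|\Phi\|_2\le1$, proves~\eqref{eq:steiner}.

Given $w$, define
\[
f_t(p):=\sup\Big\{p^\top x^*(t)-\int_0^t\|u^*\|_2\Big\},
\]
with the supremum over inputs that keep $x^*$ in $\cS$ on $[0,t]$. The input $u^*=-w$ is one of them. The function $f_t$ is finite and convex, and its subgradients lie in the compact convex set $\cS$. Thus $x(t):=\st(f_t)\in\cS$, and $f_0=0$ gives $x(0)=0$.

Let $\bar w=\int_{t'}^t\Phi(t,\tau)w(\tau)\,d\tau$. For $\|p\|_2\le1$, nonexpansiveness gives $f_t(p)\le f_{t'}(\Phi^\top p)+p^\top\bar w$. Also, $f\le g$ on the sphere implies $\|\st(f)-\st(g)\|_2\le M(g)-M(f)$. Together with~\eqref{eq:steiner}, this yields
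\[
\|x(t)-\Phi x(t')-\bar w\|_2\le M(f_{t'})-M(f_t).
\]
The right-hand side is $O(t-t')$ on finite horizons, because a competitor can hold its state fixed with a bounded input. Hence $x$ is locally Lipschitz, and $u:=\dot x-Ax-w$ satisfies $\|u\|_2\le-\frac{d}{dt}M(f_t)$. Every safe $u^*$ has $-M(f_T)\le N\int_0^T\|u^*\|_2$. Therefore
\[
J_T(u)\le\sqrt N\int_0^T\|u\|_2\le N^{3/2}J_T(u^*).
\]

It remains to express this causal rule $x=\mathcal Tw$ as a filter. A competitor can compensate a change in $w$ through its input, so
\[
\|\mathcal Tw(t)-\mathcal Tw'(t)\|_2\le N\int_0^t\|w-w'\|_2 .
\]
By Picard iteration, $x=\mathcal T(\dot\xi-Ax)$ has a unique solution, which is causal in $\xi$. The filter $u=\dot x-\dot\xi$ has $\mathcal Tw$ as its only closed-loop trajectory. \hfill$\blacksquare$

\section{Illustrative examples}

Two networks with scalar subsystems can be evaluated in closed form.

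\emph{Flow networks}. Let $x_i$ be the deviation from nominal of a stored quantity, such as heat or water, and let
\[
F_i(x)=\sum_{j\ne i}\big(\varphi_{ji}(x_j,x_i)-\varphi_{ij}(x_i,x_j)\big)-\varphi_i(x_i).
\]
Each flow $\varphi_{ij}$ is nondecreasing in $x_i$ and nonincreasing in $x_j$, and each outflow $\varphi_i$ is nondecreasing. All are $C^1$ with bounded derivatives. The Jacobians are Metzler with nonpositive column sums, so $\mu_1\le0$ on their closed convex hull. By Corollary~\ref{cor:explicit}(i), the reflecting filter uses the least possible effort for every disturbance and horizon. In particular, it never spends more than the centralized CBF filter. This agrees with the minimality results for monotone reflection~\cite{rama}. By the corollary, the conclusion also survives arbitrary changes in the signs of the couplings.

\emph{Cascades}. Let $F_1=-x_1$ and $F_{i+1}=-x_{i+1}+\lambda x_i$, with $\lambda\ge0$. The constraints in Corollary~\ref{cor:explicit}(ii) are $v_i\ge1$ and $v_i\ge\lambda v_{i+1}$. The best ratio of a local filter is therefore exactly $\max\{1,\lambda\}^{N-1}$. All eigenvalues equal $-1$ for every $\lambda$. Yet locality costs nothing when $\lambda\le1$, and its cost is exponential in $N$ when $\lambda>1$, even if the model is known.

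\section{Concluding remarks}

For interval constraints and $L^1$ effort, the price of locality of a sign-symmetric class equals the value of a convex problem over contraction seminorms, and reflection attains it. For scalar subsystems with Euclidean contraction on a fixed graph, its worst-case order is unchanged by the model alone or the global state alone. For linear dynamics, the two together remove the dependence on the contraction rate.

The best local filter for a general known model is not determined here. This includes swing dynamics, whose sign structure is fixed. The constants $10^{-5}$ and $N^{3/2}$ have not been optimized. Input limits, coupled constraints, known disturbance bounds, and randomized filters are not treated.

\end{document}
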